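\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rmd}{\mathrm{d}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Level distributions of free L\'evy processes and\\ size-biasing of the Fuss-Catalan distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We read the density $f_t(x)$ of a nontrivial free convolution semigroup as a function of $t$, at a fixed level $x>0$. The measure $(x/t)f_t(x)\,\rmd t$, completed by at most one atom, has mass one exactly when the free L\'evy measure vanishes above $x$ and the mean is nonnegative. It is then infinitely divisible for the \emph{multiplicative} free convolution. A law on $(0,\infty)$ with finite mean arises in this way if and only if its size-biased version is freely infinitely divisible. For the Fuss-Catalan distribution $\mu(p,r)$, $p\geq1$, $0<r\leq p$, this happens if and only if $r\geq\max\{p/2,p-1\}$.
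\end{abstract}

\section{Introduction}

For $p\geq1$ and $0<r\leq p$ the Fuss-Catalan numbers
\[
A_k(p,r)=\frac{r}{kp+r}\binom{kp+r}{k},\qquad k\geq0,
\]
are the moments of a boundedly supported probability measure $\mu(p,r)$ on $(0,\infty)$, see \cite{Mlot}. M{\l}otkowski, Sakuma and Ueda \cite{MSU} proved that $\mu(p,r)$ is freely infinitely divisible exactly when
\begin{equation}\label{eq:MSU}
r\leq\min\{p/2,\,p-1\}\qquad\text{or}\qquad 1\leq p=r\leq2 .
\end{equation}
The second alternative is an isolated segment, and it is exceptional in other ways too. It carries all the freely self-decomposable members of the family. Moreover, as these authors note with surprise, for $1<p<2$ the positive law $\mu(p,p)$ has its free L\'evy measure on the negative half-line.

Condition \eqref{eq:MSU} says when $\mu(p,r)$ is obtained from a free L\'evy process by fixing the time. The factor $r/(kp+r)$ suggests another question, since it is the ratio ``level over time'' of the ballot theorem. For a classical L\'evy process $X$ without positive jumps and its passage times $T_x$, this ratio appears in Kendall's identity
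\[
t\,\mathbb{P}(T_x\in\rmd t)\,\rmd x=x\,\mathbb{P}(X_t\in\rmd x)\,\rmd t,\qquad x,t>0,
\]
see e.g.\ \cite{BKKK}. We ask: \emph{which Fuss-Catalan distributions are obtained from a free L\'evy process by fixing the level and letting the time vary?}

To be precise, let $\mu\neq\delta_0$ be freely infinitely divisible and put $\mu_t=\mu^{\boxplus t}$. Let $f_t$ be the density of the absolutely continuous part of $\mu_t$, in the version fixed in Lemma~\ref{lem:density}. For $x>0$ define a measure on $(0,\infty)$ by
\begin{equation}\label{eq:tau}
\tau_x(\rmd t):=\frac{x}{t}\,f_t(x)\,\rmd t+\sum_{s>0}\mu_s(\{x\})\,\delta_s(\rmd t).
\end{equation}
The sum has at most one nonzero term. We call a probability measure a \emph{level distribution} if it equals $\tau_1$ for some $\mu$. Other levels give nothing new, because replacing $\mu$ by its image under $y\mapsto y/x$ turns $\tau_x$ into $\tau_1$. The definition concerns laws only, and no stopping time is constructed in this paper.

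\subsection{Main results}

In Section~3 we treat an arbitrary free L\'evy process, with jumps of both signs allowed. Let $\calR_\mu$ be the $R$-transform of $\mu$, let $(a,\eta,\nu)$ be its free characteristic triplet, and let $S$ denote the $S$-transform. When the support of $\nu$ is bounded above we put
\[
m(\mu):=\eta+\int_{|y|>1}y\,\nu(\rmd y)\in[-\infty,\infty).
\]
For compactly supported $\mu$ this is the mean.

\begin{thm}\label{thm:level}
Let $\mu\neq\delta_0$ be freely infinitely divisible and let $x>0$.
\begin{enumerate}
\item With the argument taken in $[0,\pi]$, the total mass of $\tau_x$ is
\[
\tau_x((0,\infty))=1-\frac{x}{\pi}\int_0^{1/x}\arg\calR_\mu(s+i0)\,\rmd s .
\]
\item $\tau_x$ is a probability measure if and only if $\nu((x,\infty))=0$ and $m(\mu)\geq0$.
\item In that case
\begin{equation}\label{eq:SR}
S_{\tau_x}(-w)=\frac1x\,\calR_\mu\Big(\frac wx\Big),\qquad 0<w<1 .
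\end{equation}
Consequently $\tau_x$ is $\boxtimes$-infinitely divisible, it determines $\mu$, and $\tau_{cx}=\tau_x^{\boxplus c}$ for all $c\geq1$.
\end{enumerate}
\end{thm}

Thus positive jumps do no harm as long as none of them exceeds the level. Level distributions also have an intrinsic description. For a probability measure $\lambda$ on $(0,\infty)$ let $\lambda^{-1}$ be its image under $s\mapsto1/s$. If $\lambda$ has finite mean $m$, let $\widehat\lambda(\rmd s):=s\,\lambda(\rmd s)/m$ be its \emph{size-biased} version.

\begin{thm}\label{thm:bias}
For a probability measure $\lambda$ on $(0,\infty)$ the following are equivalent:
\begin{enumerate}
\item $\lambda$ is a level distribution;
\item $w\mapsto S_\lambda(-w)$, $0<w<1$, extends analytically to a map $\C^+\to\C^+\cup\R$;
\item $\lambda^{-1}$ is a level distribution.
\end{enumerate}
If $\lambda$ has finite mean, they are also equivalent to:
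\begin{enumerate}
\item[4.] $\widehat\lambda$ is freely infinitely divisible.
\end{enumerate}
In particular, if $\widehat\lambda$ is $\boxplus$-infinitely divisible then $\lambda$ is $\boxtimes$-infinitely divisible.
\end{thm}

\begin{cor}\label{cor:app}
\begin{enumerate}
\item Every freely infinitely divisible law on $[0,\infty)$ which is not free regular is the size-biased version of a $\boxtimes$-infinitely divisible law.
\item The gamma distributions with shape $s\geq1/2$ and the beta distributions with parameters $s\geq1/2$, $q\geq3/2$ are $\boxtimes$-infinitely divisible. This includes the exponential law and the chi-square laws with one or more degrees of freedom.
\end{enumerate}
\end{cor}

In Section~4 we answer the question about $\mu(p,r)$. We write $\widehat\mu(p,r)$ for its size-biased version.

\begin{thm}\label{thm:FC}
Let $p\geq1$ and $0<r\leq p$.
\begin{enumerate}
\item $\mu(p,r)$ is a level distribution if and only if $r\geq\max\{p/2,\,p-1\}$. The underlying law $\mu$ is then free regular.
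\item $\widehat\mu(p,r)$ is freely infinitely divisible if and only if $r\geq\max\{p/2,\,p-1\}$. Its free L\'evy measure is then carried by $[-r,0)$.
\item If $1\leq r\leq p\leq r+1$ then $\widehat\mu(p,r)$ is freely self-decomposable.
\end{enumerate}
\end{thm}

The region in Theorem~\ref{thm:FC} is the wedge opposite to the one in \eqref{eq:MSU}. Since $\widehat\mu(p,1)=\mu(p,p)$, the isolated segment of \cite{MSU} is the slice $r=1$ of a two-parameter family of positive laws without positive jumps. The edge $p=1$ consists of beta laws, whose free infinite divisibility was decided in \cite{AH13}.

The closest earlier results that we know are the following. Biane \cite[Appendix]{BP} found a duality between free stable densities of indices $\alpha$ and $1/\alpha$, see also \cite{HK}. Its one-sided case is Theorem~\ref{thm:level} for $\calR_\mu(w)=w^{\alpha-1}$, $1<\alpha\leq2$. Bryc and Hassairi \cite{BH} defined reciprocity of Cauchy-Stieltjes kernel families by an inverse relation between $R$-transforms, and worked it out for quadratic and cubic pseudo-variance functions. Up to a reflection, \eqref{eq:SR} is a relation of this kind. Kuznetsov \cite{Kuz} used the classical Kendall identity to link free regular semigroups with classical subordinators. We have not found in the literature the description of $\tau_x$ for two-sided processes, or its connection with size-biasing and with $\boxtimes$.

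Throughout, $\C^+$ is the open upper half-plane, $P[\phi]$ is the Poisson integral in $\C^+$ of a bounded function $\phi$ on $\R$, and $c_+=\max\{c,0\}$. A \emph{Pick function} is an analytic map $\C^+\to\C^+\cup\R$, extended to the lower half-plane by reflection. We write $\calN$ for the class of Pick functions which continue analytically across $(0,1)$ with real values there. We identify them with their restrictions to $(0,1)$.

\section{Preliminaries on the free convolutions}

\subsection{Freely infinitely divisible distributions}

Let $G_\mu(z)=\int(z-y)^{-1}\mu(\rmd y)$, $\calR_\mu(w)=G_\mu^{-1}(w)-1/w$ and $R_\mu(w)=w\calR_\mu(w)$. By \cite{BV}, $\mu$ is freely infinitely divisible if and only if $\calR_\mu$ extends to a Pick function. In that case $\calR_{\mu_t}=t\calR_\mu$ and
\begin{gather}
z=\frac1{G_\mu(z)}+\calR_\mu(G_\mu(z)),\qquad z\in\C\setminus\R,\label{eq:G}\\
\calR_\mu(w)=aw+\eta+\int_\R\Big(\frac{y}{1-wy}-y\mathbf 1_{[-1,1]}(y)\Big)\nu(\rmd y).\label{eq:LK}
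\end{gather}
So the Nevanlinna measure of $\calR_\mu$ is the image of $\nu$ under $y\mapsto1/y$. Every Pick function whose Nevanlinna measure has no atom at $0$ occurs as some $\calR_\mu$. We will use three further facts.

First, the singular part of $\mu_t$ is known, see \cite{BB04} and \cite[Section 3]{HS}. If $a=0$ and $\ell:=\nu(\R)<\infty$, then $\calR_\mu(w)=d+\int y(1-wy)^{-1}\nu(\rmd y)$ with $d=\lim_{v\to\infty}\calR_\mu(iv)\in\R$, and the singular part equals
\begin{equation}\label{eq:atom}
(1-t\ell)_+\,\delta_{td}.
\end{equation}
In all other cases $\mu_t$ is absolutely continuous.

Second, a freely infinitely divisible law is free regular if and only if $R_\mu(w)=\eta'w+\int\big((1-wy)^{-1}-1\big)\nu(\rmd y)$ with $\eta'\geq0$, $\nu((-\infty,0))=0$ and $\int\min\{1,y\}\,\nu(\rmd y)<\infty$, see \cite[Theorem 4.2]{AHS}.

Third, it is freely self-decomposable if and only if $\nu(\rmd y)=k(y)\,\rmd y/|y|$ with $k$ nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$, see \cite{BNT}.

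For $\mu\neq\delta_0$ the function $\log\calR_\mu$ is a Pick function with imaginary part in $[0,\pi]$. Hence
\[
\arg\calR_\mu=P[\alpha],\qquad\text{where }\alpha(s):=\arg\calR_\mu(s+i0)\text{ for a.e.\ }s\in\R .
\]

\subsection{Boundary values and densities}

The next two lemmas are a standard way of computing densities of free convolutions, compare \cite{BB05,Huang}. We include the proofs because we need pointwise statements.

\begin{lem}\label{lem:boundary}
Let $Z:\C^+\to\C$ and $W:\C^+\to\C^+$ be analytic with $Z\circ W=\mathrm{id}$. Suppose that $\Omega=\{w\in\C^+:\Im Z(w)>0\}$ is connected. Then for $s\in\R$ and $w\in\C^+$ we have $Z(w)=s$ if and only if $\lim_{v\downarrow0}W(s+iv)=w$.
\end{lem}

\begin{proof}
The ``if'' part follows from continuity. For the converse, note that $W\circ Z=\mathrm{id}$ on the open subset $W(\C^+)$ of $\Omega$, and hence on $\Omega$. Let $Z(w)=s$ and let $V\subset\C^+$ be a neighbourhood of $w$. Then $Z(V)$ is a neighbourhood of $s$. For small $v>0$ we thus have $s+iv=Z(w')$ with $w'\in V\cap\Omega$, and so $W(s+iv)=w'\in V$.
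\end{proof}

\begin{lem}\label{lem:density}
Let $\mu$ be freely infinitely divisible, $t>0$ and $x\in\R$. The equation
\begin{equation}\label{eq:line}
xw-tR_\mu(w)=1
\end{equation}
has at most one solution $w\in\C^+$. Put $f_t(x):=\Im w/\pi$ if there is one, and $f_t(x):=0$ otherwise. Then $f_t$ is a density of the absolutely continuous part of $\mu_t$.
\end{lem}

\begin{proof}
Take $W=-G_{\mu_t}$ and $Z(w)=-1/w+t\calR_\mu(-w)$. Then $Z\circ W=\mathrm{id}$ by \eqref{eq:G}. In the variable $\zeta=-1/w\in\C^+$, formula \eqref{eq:LK} shows that $\Im Z>0$ if and only if
\[
\frac{ta}{|\zeta|^2}+t\int_\R\frac{y^2\,\nu(\rmd y)}{|\zeta-y|^2}<1 .
\]
The left side decreases to $0$ as $\Im\zeta\uparrow\infty$. So this open set meets every vertical line in a nonempty half-line, and it is connected. Now $w$ solves \eqref{eq:line} if and only if $Z(-\overline w)=x$. Lemma~\ref{lem:boundary} and the Stieltjes inversion formula finish the proof.
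\end{proof}

\subsection{The $S$-transform}

For a probability measure $\lambda$ on $(0,\infty)$ put
\[
W_\lambda(z):=\int\frac{t}{t-z}\,\lambda(\rmd t),\qquad z\in\C\setminus[0,\infty).
\]
This is a Pick function with Nevanlinna measure $t\,\lambda(\rmd t)$, and it maps $(-\infty,0)$ increasingly onto $(0,1)$. The positive function $h_\lambda(w):=S_\lambda(-w)$, $0<w<1$, is given by
\begin{equation}\label{eq:S}
h_\lambda(W_\lambda(z))=\frac{W_\lambda(z)-1}{z\,W_\lambda(z)},\qquad z<0 .
\end{equation}
It determines $\lambda$. By \cite[Theorem 6.13]{BV}, $\lambda$ is $\boxtimes$-infinitely divisible if and only if $\log h_\lambda\in\calN$, and every function in $\calN$ is of the form $\log h_\lambda$. We also recall from \cite{BN} that
\begin{equation}\label{eq:Spower}
h_{\lambda^{\boxplus c}}(w)=c^{-1}h_\lambda(w/c),\qquad c\geq1 .
\end{equation}

\section{Level measures $\tau_x$}

In Section~3.1 we compute the mass of $\tau_1$, and in Section~3.2 we identify $\tau_1$ when the mass is one. Section~3.3 deals with size-biasing and Section~3.4 with its consequences. In the first two sections $\mu\neq\delta_0$ is freely infinitely divisible, $\calR=\calR_\mu$, and
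\[
Z(w):=\frac{1-1/w}{\calR(w)},\qquad w\in\C^+ .
\]
For $x=1$, equation \eqref{eq:line} reads $Z(w)=t$.

\subsection{Total mass of $\tau_1$}

\begin{lem}\label{lem:atom}
Let $A:=\pi^{-1}\int_\R\alpha(s)\,\rmd s\in[0,\infty]$. The atomic part of $\tau_1$ has mass $(1-A)_+$. If this is positive, the atom is at $1/d$, where $d=\lim_{v\to\infty}\calR(iv)$.
\end{lem}

\begin{proof}
As $v\to\infty$, monotone convergence gives $v\arg\calR(iv)\to A$. By \eqref{eq:LK},
\[
v\Im\calR(iv)=av^2+\int_\R\frac{v^2y^2}{1+v^2y^2}\,\nu(\rmd y),
\]
which tends to $\nu(\R)$ if $a=0$ and to $\infty$ otherwise.

Suppose that $A<\infty$. Then $\log\calR(w)=c+\pi^{-1}\int(s-w)^{-1}\alpha(s)\,\rmd s$ with $c\in\R$, so $\calR(iv)\to e^c$. It follows that $a=0$, $d=e^c>0$ and $\ell=dA<\infty$. By \eqref{eq:atom}, the only possible atom of $\tau_1$ is at $t=1/d$, and its mass is $(1-\ell/d)_+=(1-A)_+$.

Conversely, if $\tau_1$ has an atom then \eqref{eq:atom} forces $a=0$, $\ell<\infty$ and $d>0$. The same limits then give $A=\ell/d<\infty$.
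\end{proof}

\begin{prop}\label{prop:mass}
We have $\tau_1((0,\infty))=1-\pi^{-1}\int_0^1\alpha(s)\,\rmd s$.
\end{prop}

\begin{proof}
We apply Carleman's averaging method to the positive part of the harmonic function
\[
U(w):=\arg(1-1/w)-\arg\calR(w)=P[\pi\mathbf 1_{(0,1)}-\alpha](w).
\]
This is a branch of $\arg Z$ with values in $(-\pi,\pi)$. Its zero set is $\Gamma=\{w\in\C^+:Z(w)\in(0,\infty)\}$.

By Lemma~\ref{lem:density}, $Z$ is injective on $\Gamma$. Hence $Z'\neq0$ on $\Gamma$, for near a critical point some positive values would be taken twice. So $\Gamma$ is a smooth one-dimensional manifold, possibly empty. The distributional Laplacian $\Delta U_+$ is the measure $|\nabla U|\,|\rmd w|=|Z'/Z|\,|\rmd w|$ on $\Gamma$. Substituting $t=Z(w)$ we get
\begin{equation}\label{eq:riesz1}
\frac1\pi\int_{\C^+}\Im\zeta\;\Delta U_+(\rmd\zeta)=\int_0^\infty f_t(1)\,\frac{\rmd t}{t}.
\end{equation}

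Put $\phi:=(\pi-\alpha)\mathbf 1_{(0,1)}$, the positive part of the boundary function of $U$. Then $P[\phi]\geq U_+$. Any harmonic majorant of $U_+$ is nonnegative and has boundary values at least $\phi$, so it dominates $P[\phi]$. Thus $P[\phi]$ is the least harmonic majorant of $U_+$, and the Riesz decomposition theorem gives
\begin{equation}\label{eq:riesz2}
P[\phi](w)-U_+(w)=\frac1{2\pi}\int_{\C^+}\log\Big|\frac{w-\overline\zeta}{w-\zeta}\Big|\;\Delta U_+(\rmd\zeta).
\end{equation}
Put $w=\rho e^{i\theta}$, multiply by $(2\rho/\pi)\sin\theta$ and integrate over $0<\theta<\pi$. Expanding the logarithm in a sine series, we find
\[
\frac{2\rho}{\pi}\int_0^\pi\log\Big|\frac{\rho e^{i\theta}-\overline\zeta}{\rho e^{i\theta}-\zeta}\Big|\sin\theta\,\rmd\theta=2\,\Im\zeta\cdot\min\{1,\rho^2/|\zeta|^2\}.
\]
So, as $\rho\to\infty$, the average of the right side of \eqref{eq:riesz2} increases to \eqref{eq:riesz1}.

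For the left side, let $\psi\geq0$ be bounded and fix $\theta$. Then
\[
\rho\,P[\psi](\rho e^{i\theta})=\frac{\sin\theta}{\pi}\int_\R\frac{\rho^2\,\psi(s)\,\rmd s}{|\rho e^{i\theta}-s|^2}\longrightarrow\frac{\sin\theta}{\pi}\int_\R\psi(s)\,\rmd s .
\]
This follows from dominated convergence if $\psi$ is integrable, and from Fatou's lemma otherwise. Taking $\psi=\pi\mathbf 1_{(0,1)}$ and $\psi=\alpha$, we obtain $\rho\,U_+(\rho e^{i\theta})\to(1-A)_+\sin\theta$. Both $\rho\,U_+$ and $\rho\,P[\phi]$ lie between $0$ and $\rho\,P[\pi\mathbf 1_{(0,1)}]$, which is bounded for $\rho\geq2$. Therefore
\[
\frac1\pi\int_0^1(\pi-\alpha(s))\,\rmd s-(1-A)_+=\int_0^\infty f_t(1)\,\frac{\rmd t}{t}.
\]
Adding the atom from Lemma~\ref{lem:atom} completes the proof.
\end{proof}

\subsection{$S$-transform of $\tau_1$}

\begin{prop}\label{prop:S}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\tau_1$ is a probability measure;
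\item[(ii)] $\calR\in\calN$ and $\calR>0$ on $(0,1)$;
\item[(iii)] $\nu((1,\infty))=0$ and $m(\mu)\geq0$.
\end{enumerate}
If they hold, then $h_{\tau_1}=\calR$ on $(0,1)$ and $\tau_1$ is $\boxtimes$-infinitely divisible.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:mass}, (i) means that $\alpha=0$ a.e.\ on $(0,1)$. This says that $\log\calR\in\calN$, which is (ii). By \eqref{eq:LK}, $\calR\in\calN$ if and only if $\nu((1,\infty))=0$. In that case $\calR$ is strictly increasing on $(0,1)$ or a nonzero constant, and $\calR(0+)=m(\mu)$. Hence (ii) and (iii) are equivalent.

Assume these conditions. Since $\log\calR\in\calN$, there is a $\boxtimes$-infinitely divisible law $\lambda$ on $(0,\infty)$ with $h_\lambda=\calR$. We show that $\lambda=\tau_1$. Put $W=W_\lambda$. By \eqref{eq:S} we have $Z(W(z))=z$ for $z<0$, and by analytic continuation also for $z\in\C^+$.

We first check that $\Omega=\{\Im Z>0\}$ is connected. Use the coordinate $1-1/w=\rho e^{i\theta}\in\C^+$, in which the interval $0<w<1$ becomes the negative half-line. Then $\Omega=\{\arg\calR<\theta\}$. There is a bounded function $\widetilde\alpha\geq0$ with
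\[
\frac{\arg\calR}{\theta}=\frac{\sin\theta}{\pi\theta}\int_0^\infty\frac{\rho\,\widetilde\alpha(s)\,\rmd s}{s^2-2s\rho\cos\theta+\rho^2}.
\]
This decreases to $0$ as $\theta\uparrow\pi$. So the open set $\Omega$ meets every semicircle $\rho=\mathrm{const}$ in a nonempty arc, and it is connected.

By Lemmas~\ref{lem:boundary} and~\ref{lem:density}, $\Im W(t+i0)=\pi f_t(1)$ for every $t>0$ at which $W(t+i0)$ exists and is finite. The Nevanlinna measure of $W$ is $t\,\lambda(\rmd t)$. Hence $\lambda$ and $\tau_1$ have the same absolutely continuous part.

The singular part of $\lambda$ is carried by the points $t>0$ with $W(t+iv)\to\infty$ as $v\downarrow0$. At such a point, $Z\circ W=\mathrm{id}$ gives $\calR(W(t+iv))\to1/t$. Thus the Pick function $\calR$ has the limit $1/t$ along a curve tending to $\infty$. By Lindel\"of's theorem, $\lim_{v\to\infty}\calR(iv)=1/t$. So there is at most one such $t$, and by Lemma~\ref{lem:atom} it is the only possible position of the atom of $\tau_1$. Both measures have mass one, so they coincide.
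\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
The image of $\mu$ under $y\mapsto y/x$ has the $R$-transform $x^{-1}\calR(w/x)$. Its level measure at $1$ is $\tau_x$, and the constant $m$ is divided by $x$. Apply Propositions~\ref{prop:mass} and~\ref{prop:S} to this image. Formula \eqref{eq:SR} determines the analytic function $\calR$, and hence $\mu$. Finally, the condition in part 2 passes from $x$ to $cx$, and \eqref{eq:SR} together with \eqref{eq:Spower} gives $\tau_{cx}=\tau_x^{\boxplus c}$.
\end{proof}

\subsection{Size-biasing}

The following lemma is a form of the theorem of Bendat and Sherman \cite{BS} on operator convex functions.

\begin{lem}\label{lem:BS}
Let $H$ be a real function on $(0,1)$ with $H(0+)=0$ and $H(1-)=m\in\R$. Then $H(u)/u$ belongs to $\calN$ if and only if $g(u):=(m-H(u))/(1-u)$ does.
\end{lem}

\begin{proof}
Suppose that $h(u)=H(u)/u$ is in $\calN$. Let $c\geq0$ be its linear coefficient and $\sigma$ its Nevanlinna measure, which is carried by $\R\setminus(0,1)$. For $v\in(0,1)$ and $u\in\C^+$ we have
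\[
\Im\frac{H(u)-H(v)}{u-v}=\Im\Big(h(u)+v\,\frac{h(u)-h(v)}{u-v}\Big)=\Im u\,\Big(c+\int\frac{s}{s-v}\,\frac{\sigma(\rmd s)}{|s-u|^2}\Big)\geq0 .
\]
Letting $v\uparrow1$ gives $g\in\calN$. For the converse, apply this to $H(1-u)-m$ and note that $\calN$ is invariant under $\psi(u)\mapsto-\psi(1-u)$.
\end{proof}

Let $\lambda$ be a probability measure on $(0,\infty)$. For $y>0$ put $u=\int y(y+s)^{-1}\lambda(\rmd s)$, which increases from $0$ to $1$ as $y$ runs over $(0,\infty)$. Then $W_\lambda(-y)=1-u$ and $W_{\lambda^{-1}}(-1/y)=u$. So \eqref{eq:S} yields the familiar relation
\begin{equation}\label{eq:inv}
h_{\lambda^{-1}}(u)=\frac{(1-u)y}{u}=\frac1{h_\lambda(1-u)} .
\end{equation}

\begin{prop}\label{prop:bias}
Suppose that $\lambda$ has finite mean $m$, and put $H(u):=u\,h_{\lambda^{-1}}(u)$. Then $\widehat\lambda$ is freely infinitely divisible if and only if $h_{\lambda^{-1}}\in\calN$. In that case
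\begin{equation}\label{eq:Rhat}
R_{\widehat\lambda}(w)=\frac1m\,H(1+mw)-1 .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:inv} we have $H(u)=(1-u)y=\int ys(y+s)^{-1}\lambda(\rmd s)$. Hence $H(0+)=0$ and $H(1-)=m$. Let $G=G_{\widehat\lambda}$ and let $g$ be as in Lemma~\ref{lem:BS}. Then $G(-y)=(u-1)/m$, and so
\[
-y-\frac1{G(-y)}=\frac{m-H(u)}{1-u}=g(u).
\]
In other words,
\begin{equation}\label{eq:Ghat}
z=\frac1{G(z)}+g\big(1+mG(z)\big),\qquad z<0 .
\end{equation}

If $g\in\calN$, then \eqref{eq:Ghat} continues analytically to $\C\setminus[0,\infty)$. So $\calR_{\widehat\lambda}(w)=g(1+mw)$ is a Pick function, and $\widehat\lambda$ is freely infinitely divisible. This formula is equivalent to \eqref{eq:Rhat}.

Conversely, let $\widehat\lambda$ be freely infinitely divisible. Since $G'\neq0$ on $(-\infty,0)$, identity \eqref{eq:G} continues $\calR_{\widehat\lambda}$ analytically across $G((-\infty,0))=(-1/m,0)$. By \eqref{eq:Ghat} it equals $g(1+mw)$ there, so $g\in\calN$.

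By Lemma~\ref{lem:BS}, $g\in\calN$ if and only if $h_{\lambda^{-1}}\in\calN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Condition 2 says that $h_\lambda\in\calN$. It follows from condition 1 by Proposition~\ref{prop:S}. Conversely, let $h_\lambda\in\calN$. Its Nevanlinna measure has no atom at $0$, because an atom would force $h_\lambda(0+)=-\infty$. So $h_\lambda=\calR_\mu$ for some freely infinitely divisible $\mu\neq\delta_0$. Proposition~\ref{prop:S} gives $h_{\tau_1}=h_\lambda$, that is, $\lambda=\tau_1$.

The involution $h(u)\mapsto1/h(1-u)$ preserves the positive functions in $\calN$. So conditions 1 and 3 are equivalent by \eqref{eq:inv}. Conditions 3 and 4 are equivalent by Proposition~\ref{prop:bias}. The last assertion follows from Theorem~\ref{thm:level}.
\end{proof}

\subsection{Consequences for $\boxtimes$-infinite divisibility}

\begin{proof}[Proof of Corollary~\ref{cor:app}]
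1. Let $\kappa$ be freely infinitely divisible on $[0,\infty)$, with triplet $(a,\eta,\nu)$. Suppose that $\int s^{-1}\kappa(\rmd s)=\infty$, which includes the case of an atom at $0$. Then $G_\kappa$ maps $(-\infty,0)$ onto itself with nonzero derivative. As above, $\calR_\kappa$ continues analytically across $(-\infty,0)$ with real values, so $\nu((-\infty,0))=0$. Letting $z\uparrow0$ in \eqref{eq:G} shows that $\calR_\kappa(w)\to0$ as $w\to-\infty$. By \eqref{eq:LK} and monotone convergence, $a=0$ and $\eta=\int_{(0,1]}y\,\nu(\rmd y)<\infty$. Hence $\kappa$ is free regular.

So if $\kappa$ is not free regular, then $s^{-1}\kappa(\rmd s)$ can be normalized to a probability measure $\lambda$ with $\widehat\lambda=\kappa$. Theorem~\ref{thm:bias} applies.

2. Size-biasing replaces $s$ by $s+1$ in both families. Hasebe \cite[Theorem 1.2 and Corollary 1.3]{H14} proved that gamma laws with shape at least $3/2$ are freely infinitely divisible, and so are beta laws with both parameters at least $3/2$. Apply Theorem~\ref{thm:bias}.
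\end{proof}

The exponential law is not $\boxplus$-infinitely divisible, see \cite{H14}. By the proof above it is a level distribution, so there is a free L\'evy process with $f_t(1)=te^{-t}$ for a.e.\ $t>0$.

\section{Fuss-Catalan distributions $\mu(p,r)$}

In Section~4.1 we decide when $\mu(p,r)$ is a level distribution. In Section~4.2 we find the free L\'evy measure of $\widehat\mu(p,r)$, and in Section~4.3 we use it to study free self-decomposability. Put
\[
\beta:=\frac{p-r}{r}\geq0,\qquad\gamma:=\frac{p-1}{r}\geq0,\qquad b:=\frac1r=1+\beta-\gamma .
\]
The condition $r\geq\max\{p/2,p-1\}$ means that $\beta\leq1$ and $\gamma\leq1$.

The generating function of the numbers $A_k(p,r)$ is $B(z)^r$, where $B=1+zB^p$. This gives the $S$-transform of $\mu(p,r)$, see \cite{Mlot}. In our notation it reads
\begin{equation}\label{eq:hFC}
h_{\mu(p,r)}(w)=\frac{(1-w)^{-\beta}-(1-w)^{1-\gamma}}{w}.
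\end{equation}

\subsection{Level property for $\mu(p,r)$}

\begin{prop}\label{prop:FC}
The function \eqref{eq:hFC} is in $\calN$ if and only if $\beta\leq1$ and $\gamma\leq1$. It is then the $R$-transform $\calR_\mu$ of a free regular law $\mu$.
\end{prop}

\begin{proof}
Let $h$ denote \eqref{eq:hFC}. Since $1-\gamma>-\beta$, we have $|h(1+iv)|\sim v^{-\beta}$ as $v\downarrow0$ and $|h(iv)|\sim v^{-\gamma}$ as $v\to\infty$. If $h$ is a Pick function, then so is $-1/h$. The Nevanlinna representation then gives $|h(1+iv)|=O(1/v)$ as $v\downarrow0$ and $|1/h(iv)|=O(v)$ as $v\to\infty$. Hence $\beta\leq1$ and $\gamma\leq1$.

Conversely, write
\[
w\,h(w)=\big[(1-w)^{-\beta}-1\big]+\big[1-(1-w)^{1-\gamma}\big].
\]
For $0<\beta<1$ and $0<\gamma<1$, comparing Taylor coefficients by means of the beta integral gives
\begin{align*}
(1-w)^{-\beta}-1&=\frac{\sin\pi\beta}{\pi}\int_0^1\Big(\frac1{1-wy}-1\Big)\Big(\frac{y}{1-y}\Big)^{\beta}\,\frac{\rmd y}{y},\\
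1-(1-w)^{1-\gamma}&=\frac{\sin\pi\gamma}{\pi}\int_0^1\Big(\frac1{1-wy}-1\Big)\Big(\frac{1-y}{y}\Big)^{1-\gamma}\,\frac{\rmd y}{y}.
\end{align*}
For $\beta=0,1$ the first bracket equals $0$ and $(1-w)^{-1}-1$ respectively. For $\gamma=0,1$ the second equals $w$ and $0$. In all cases $w\,h(w)=R_\mu(w)$ for a free regular law $\mu$ whose free L\'evy measure is carried by $(0,1]$. In particular $h\in\calN$.
\end{proof}

Together with Theorem~\ref{thm:bias}, this proves part 1 of Theorem~\ref{thm:FC} and the equivalence in part 2.

\begin{rem}
For every $p\geq1$, including $p>2$, the law $\mu(p,p)$ is the level distribution of the process with $R_\mu(w)=1-(1-w)^{1/p}$. For $p=2$ this can be checked by hand. Equation \eqref{eq:line} with $x=1$ is then quadratic in $\sqrt{1-w}$, and it gives $f_t(1)/t=\sqrt{4t-t^2}/(2\pi)$ for $0<t<4$. This is the semicircle law $\mu(2,2)$.
\end{rem}

\subsection{Free cumulant transform of $\widehat\mu(p,r)$}

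Assume that $\beta\leq1$ and $\gamma\leq1$. Then $r\geq p/2\geq1/2$, and $r=1/2$ only for $p=1$. The mean of $\mu(p,r)$ is $r$. So \eqref{eq:inv}, \eqref{eq:Rhat} and \eqref{eq:hFC} give
\begin{equation}\label{eq:RFC}
R_{\widehat\mu(p,r)}(w)=\frac1r\,H(1+rw)-1,\qquad H(u)=u^{1+\beta}\,\frac{1-u}{1-u^{b}} .
\end{equation}

\begin{prop}\label{prop:LevyFC}
If $r\geq\max\{p/2,p-1\}$ and $r>1/2$, then the free L\'evy measure of $\widehat\mu(p,r)$ is $k(y)\mathbf 1_{(-r,0)}(y)\,\rmd y/|y|$, where
\begin{equation}\label{eq:k}
k\Big(\frac{-r}{1+\rho}\Big)=\frac{\rho^{1+\beta}(1+\rho)\,\big(\sin\pi\beta+\rho^{b}\sin\pi\gamma\big)}{\pi r\,\big(1-2\rho^{b}\cos\pi b+\rho^{2b}\big)},\qquad\rho>0 .
\end{equation}
For $(p,r)=(1,1/2)$ the free L\'evy measure is $\delta_{-1/4}$.
\end{prop}

\begin{proof}
Let $b<2$. The only zero of $1-u^b$ in $\C^+\cup\R$ is $u=1$, and the singularity of $H$ there is removable. So $\calR_{\widehat\mu(p,r)}$ extends continuously to $\R$, and it is real on $[-1/r,\infty)$. Stieltjes inversion in \eqref{eq:LK} shows that the free L\'evy measure is absolutely continuous and carried by $(-r,0)$, with
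\[
k(y)=-\frac1{\pi r}\,\Im H(-\rho+i0),\qquad 1+\frac ry=-\rho .
\]
Substituting $u=\rho e^{i\pi}$ in \eqref{eq:RFC} and using $\beta-b=\gamma-1$ gives \eqref{eq:k}.

For $(p,r)=(1,1/2)$ we have $H(u)=u^2/(1+u)$. Then \eqref{eq:RFC} equals $w+(1+w/4)^{-1}-1$.
\end{proof}

This completes the proof of part 2 of Theorem~\ref{thm:FC}. For $r=1$, formulas \eqref{eq:RFC} and \eqref{eq:k} reduce to the transform $(1+w)^p-1$ and to the free L\'evy measure of $\mu(p,p)$ found in \cite{MSU}.

\subsection{Free self-decomposability for $\widehat\mu(p,r)$}

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:FC}]
If $1\leq r\leq p\leq r+1$, then $\beta,\gamma\in[0,1]$ and $0<b\leq1$. We have to show that \eqref{eq:k} is nondecreasing in $\rho$. The factor $\rho^\beta(\sin\pi\beta+\rho^b\sin\pi\gamma)$ is nonnegative and nondecreasing. Put
\[
v=\rho^b,\qquad c=-\cos\pi b,\qquad D=v^2+2cv+1 .
\]
It suffices to prove that $\rho(1+\rho)/D$ is nondecreasing. Taking the logarithmic derivative, we must show that
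\begin{equation}\label{eq:ineq}
b+b\,\frac{v^2-1}{D}\leq2-\frac1{1+\rho}.
\end{equation}
For $\rho\leq1$ the left side is at most $b\leq1$, and \eqref{eq:ineq} holds. Now let $\rho>1$.

Suppose that $b\leq1/2$. The Cauchy-Schwarz inequality gives $(v^2-1)\sin\pi b+2v\cos\pi b\leq v^2+1$. Hence $(v^2-1)/D\leq1/\sin\pi b\leq1/(2b)$. So the left side of \eqref{eq:ineq} is at most $b+1/2\leq1$.

Suppose that $1/2\leq b\leq1$. Then $0\leq2b-1\leq c\leq1$ and $v\leq\rho$. Therefore
\[
1-\frac{v^2-1}{D}=\frac{2(1+cv)}{D}\geq\frac{2c(1+v)}{(1+v)^2}\geq\frac{2c}{1+\rho}.
\]
Since $2bc\geq2b-1$, the left side of \eqref{eq:ineq} is at most $2b-(2b-1)/(1+\rho)$. The right side exceeds this by $(2-2b)\rho/(1+\rho)\geq0$.
\end{proof}

Some restriction on the parameters is needed here. For $p=1$ and $1/2<r<1$ the function \eqref{eq:k} is positive and tends to $0$ as $\rho\to\infty$, so $\widehat\mu(1,r)$ is not freely self-decomposable. We do not determine the exact region of free self-decomposability for $r<1$.

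\subsection{The two wedges}

In the coordinates $(\beta,\gamma)$ the wedge in \eqref{eq:MSU} is $\min\{\beta,\gamma\}\geq1$, while the level distributions are given by $\max\{\beta,\gamma\}\leq1$. The two wedges touch only at the Marchenko-Pastur law $\mu(2,1)$.

Theorem~\ref{thm:bias} also explains where the bound $p\leq2$ in \eqref{eq:MSU} comes from. Let $\lambda$ be $\boxtimes$-infinitely divisible and put $\vartheta=\sup_{\C^+}\Im\log h_\lambda$. The law $\lambda^{\boxtimes t}$, $t>0$, corresponds to $\exp(t\log h_\lambda)$. It is therefore a level distribution exactly when $t\vartheta\leq\pi$. For $\lambda=\mu(2,1)$ we have $h_\lambda(w)=(1-w)^{-1}$, so $\vartheta=\pi$, and $\lambda^{\boxtimes(p-1)}=\mu(p,1)$. Hence its size-biased version $\mu(p,p)$ is freely infinitely divisible exactly when $p-1\leq1$.

\end{document}
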